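\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\newcommand{\sthat}{\textrm{s.t.}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\begin{document}

\title{The Exact Convergence Rate of Distributed ADMM\\
with Many Non-Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine the convergence rate of the extension of ADMM to
  convex inequality constraints that was proposed by Giesen and
  Laue. Their convergence proof uses a saddle point that, as we show,
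  can exist only if the inequality constraints do not affect the
  optimal value. We prove convergence, with explicit bounds, whenever
  the original problem has a KKT point. Under a condition that holds
  for all real-valued objective functions, and also under Slater's
  condition, we obtain the exact error of the last iterate. After $k$
  iterations with penalty parameter $\rho$ the objective value is
  $f^*-(6\rho k)^{-1/3}\sum_i\bar y_i^{4/3}+o(k^{-1/3})$, where
  $\bar y$ is the Lagrange multiplier of least $\ell_{4/3}$-norm. The
  iterates also yield a sequence that converges to $\bar y$. We need
  no smoothness, no strong convexity, and no uniqueness or boundedness
  of the solutions.
\end{abstract}

\section{Introduction}

In learning problems like the core vector machine or the robust SVM,
each data point gives rise to a convex constraint. For large data sets
it is natural to spread these constraints over several compute nodes.
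Giesen and Laue~\cite{GL16,GL19} proposed a simple way of doing so.
They rewrite a constraint $g_0(x)\le 0$ as the equation
$\max\{0,g_0(x)\}^2=0$ and treat this equation like a linear one in the
alternating direction method of multipliers (ADMM). The nodes then
solve only unconstrained problems. Their main theorem states that the
residuals tend to zero and that the objective values tend to the
optimum. They leave the convergence rate open, and they observe in
experiments that high accuracy takes many iterations.

The squared constraint has a vanishing derivative at every feasible
point. Consequently, the rewritten problem has no Lagrange multiplier,
unless the inequality constraints can be deleted without changing the
optimal value. The proof in~\cite{GL16} measures progress by the
distance to such a multiplier. It therefore does not apply even to
minimizing $-x$ subject to $x\le 0$. The usual rate bounds for ADMM
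are unavailable for the same reason.

Here we analyze the unmodified algorithm through the multipliers of the
\emph{original} problem. We first show that the conclusion of the
theorem by Giesen and Laue holds whenever a KKT point exists, and we
give a residual bound that is tight in the worst case. Our main
contribution is an exact asymptotic formula for the last iterate. Under
a mild condition on the affine constraints, the algorithm singles out
the multiplier $\bar y$ of least $\ell_{4/3}$-norm. A constraint with
$\bar y_i>0$ is violated asymptotically by $(\bar y_i/(6\rho k))^{1/3}$,
and the objective value falls short of the optimum by
$(6\rho k)^{-1/3}\sum_i\bar y_i^{4/3}$. These are matching upper and
lower bounds, including the constant, for each individual instance.

\paragraph{Related work.}

For linear constraints, He and Yuan~\cite{HY12,HY15} and Davis and
Yin~\cite{DY16} have established rates for the averaged and for the
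last iterate of ADMM. Wang and Zhao~\cite{WZ17} derive sublinear rates
for non-linear equality constraints. Analyses of this kind compare the
iterates to a primal-dual solution of the equality constrained
problem, which is missing here.

Closest to our setting is the work on problems without dual solutions.
Ryu, Liu and Yin~\cite{RLY19} show that under strong duality
Douglas--Rachford splitting and ADMM remain asymptotically feasible,
and that the objective values reach the optimum on average and along a
subsequence. These results are qualitative. Andrews, Carpentier and
Taylor~\cite{ACT25} study the Augmented Lagrangian method, that is, the
case of a single block. For a constant penalty parameter they obtain
residuals of order $O(k^{-1/2})$, which for a squared constraint bounds
the violation by $O(k^{-1/4})$. Multiplier methods for degenerate
constraint representations are also studied in~\cite{Ess27}. We are not
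aware of an earlier rate for the algorithm of Giesen and Laue that
covers constraints which affect the optimal value.

Ng et al.~\cite{Ng22} have observed, for degenerate constraints in
structure learning, that the Augmented Lagrangian method behaves like
a quadratic penalty method. Our theorem makes such a statement precise
for the ADMM extension. The multiplier estimate that we use is the
classical one for quadratic penalties~\cite{Ber82}.

Xiong and Xu~\cite{XX26} have recently introduced a different ADMM for
convex inequality constraints that does not square the constraints. If
a KKT point exists, then its averaged iterates converge at the rate
$O(1/k)$. We do not propose a faster method. Our lower bound shows that
the gap between the two algorithms is real, and that no analysis can
close it.

\section{Alternating direction method of multipliers}
\label{sec:admm}

Standard ADMM minimizes a sum $f_1(x)+f_2(z)$ of convex functions
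subject to $Ax+Bz=c$. An iteration minimizes the Augmented Lagrangian
first over $x$ and then over $z$, and finally adds a multiple of the
residual to the dual variable.

We borrow two ideas from the analysis of this method. The first is to
track the squared distance to a primal-dual solution~\cite{Boyd11}. The
second is that, in suitable variables, an iteration is a firmly
non-expansive map~\cite{EB92}. In our setting the distance will be
unbounded and the map will in general have no fixed point.

For a sequence of vectors $\xi^k$ we write
$\Delta\xi^k=\xi^k-\xi^{k-1}$. For every vector $c$ we have
$2\ip{c-\xi^k}{\Delta\xi^k}
=\|c-\xi^{k-1}\|^2-\|c-\xi^k\|^2-\|\Delta\xi^k\|^2$, and thus
\begin{equation}\label{eq:tele}
  \sum_{k=P+1}^{Q}\ip{c-\xi^k}{\Delta\xi^k}
  \le \tfrac12\|c-\xi^P\|^2-\tfrac12\|c-\xi^Q\|^2 .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm. Products, powers and
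maxima of vectors are taken componentwise.

\section{Problems with non-linear constraints}
\label{sec:problem}

We study the same problems as~\cite{GL16}, namely
\begin{equation}\label{eq:problem}
  \begin{array}{cl}
    \min_{x,z} & f(x,z):=f_1(x)+f_2(z)\\
    \sthat & g_0(x)\le 0\\
    & h(x,z):=h_1(x)+h_2(z)=0 .
  \end{array}
\end{equation}
The functions $f_j:\setR^{n_j}\to\setR\cup\{\infty\}$ and the
components of $g_0:\setR^{n_1}\to\setR^p$ are convex, and $h_1,h_2$ are
affine. Let $X=\dom f_1\times\dom f_2$, let $f^*$ be the optimal value,
and let
\[
  \ell(x,z,y,\lambda)=f(x,z)+\ip{y}{g_0(x)}+\ip{\lambda}{h(x,z)}
\]
be the Lagrangian. We call $(y,\lambda)$ a \emph{multiplier} if
$y\ge0$ and $\ell(x,z,y,\lambda)\ge f^*$ for all $(x,z)\in X$. The
convex set of all $y$ that occur in a multiplier is denoted by $Y$. We
use two conditions.
\begin{itemize}
\item[(K)] Problem~\ref{eq:problem} has a KKT point, i.e., an optimal
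  solution $(x^*,z^*)\in X$ and a multiplier $(y^*,\lambda^*)$.
\item[(Q)] The origin lies in the relative interior of $h(X)$.
\end{itemize}
Condition~(K) is assumed from now on. Condition~(Q) does not involve
$g_0$. It holds automatically if $f_1$ and $f_2$ are real-valued,
because $h(X)$ is then a linear subspace. If an optimal solution
exists, then both conditions follow from Slater's condition, i.e., from
the existence of a feasible point in the relative interior of $X$ with
$g_0(x)<0$, see~\cite[Theorems~6.6 and~28.2]{Roc70}.

The following form of the optimality conditions spares us any
subdifferential calculus.

\begin{lemma}\label{lem:lin}
  Let $F$ be a proper convex function, let $G$ have real-valued convex
  components, and let $H$ be affine. Let $\Psi(s,t)$ be real-valued,
  differentiable, and non-decreasing in every component of $s$. If
  $\xi'$ minimizes $F+\Psi(G,H)$ and
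  $(y,\lambda)=\nabla\Psi(G(\xi'),H(\xi'))$, then $\xi'$ minimizes
  $F+\ip{y}{G}+\ip{\lambda}{H}$.
\end{lemma}
\begin{proof}
  Put $T=(G,H)$. For $\xi\in\dom F$ and $0<\theta<1$ compare $\xi'$
  with $\xi'+\theta(\xi-\xi')$. Convexity and the monotonicity of
  $\Psi$ give
  \[
  0\le\theta\big(F(\xi)-F(\xi')\big)
  +\Psi\big(T(\xi')+\theta(T(\xi)-T(\xi'))\big)-\Psi\big(T(\xi')\big).
  \]
  Divide by $\theta$ and let $\theta\to0$.
\end{proof}

\section{ADMM extension}
\label{sec:extension}

Giesen and Laue put $g(x)=\max\{0,g_0(x)\}^2$ and replace the
inequalities by $g(x)=0$. The Augmented Lagrangian of the resulting
problem is
\[
  L_\rho(x,z,\mu,\lambda)=f(x,z)+\ip{\mu}{g(x)}+\ip{\lambda}{h(x,z)}
  +\frac\rho2\|g(x)\|^2+\frac\rho2\|h(x,z)\|^2 .
\]
Their method is Algorithm~\ref{algo:1}. Terms that are constant in a
subproblem are ignored. As in~\cite{GL16}, the subproblems are assumed
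to have minimizers, and any minimizer may be chosen. Existence is
automatic in the distributed setting of Section~\ref{sec:general}.

\begin{algorithm}[h!]
  \caption{The ADMM extension of Giesen and Laue}
  \label{algo:1}
  \begin{algorithmic}[1]
    \STATE fix $\rho>0$ and set $z^0=0$, $\mu^0=0$, $\lambda^0=0$
    \FOR{$k=1,2,\ldots$}
    \STATE $x^k\in\argmin_x L_\rho(x,z^{k-1},\mu^{k-1},\lambda^{k-1})$
    \STATE $z^k\in\argmin_z L_\rho(x^k,z,\mu^{k-1},\lambda^{k-1})$
    \STATE $\mu^k=\mu^{k-1}+\rho\, g(x^k)$
    \STATE $\lambda^k=\lambda^{k-1}+\rho\, h(x^k,z^k)$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

The analysis in~\cite{GL16} starts from a pair $(\mu,\lambda)$ such that
\begin{equation}\label{eq:saddle}
  L_0(x^*,z^*,\mu,\lambda)\le L_0(x,z,\mu,\lambda)
  \quad\text{for all }x,z .
\end{equation}
The next lemma shows how restrictive this is.

\begin{lemma}\label{lem:saddle}
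  A pair that satisfies Inequality~\ref{eq:saddle} exists if and only
  if $0\in Y$. In that case, deleting the constraints $g_0(x)\le0$ from
  Problem~\ref{eq:problem} does not change the optimal value.
\end{lemma}
\begin{proof}
  The left-hand side of Inequality~\ref{eq:saddle} equals $f^*$. Since
  $g\ge0$, the inequality remains true if $\mu$ is replaced by
  $\max\{0,\mu\}$, so let $\mu\ge0$. Apply Lemma~\ref{lem:lin} with
  $\Psi(s,t)=\ip{\mu}{\max\{0,s\}^2}+\ip{\lambda}{t}$, whose gradient
  at $(g_0(x^*),0)$ is $(0,\lambda)$. We obtain
  $f+\ip{\lambda}{h}\ge f^*$. This shows $0\in Y$ and the claim about
  the optimal value. Conversely, every multiplier $(0,\lambda)$
  satisfies Inequality~\ref{eq:saddle} with $\mu=0$.
\end{proof}

\section{Convergence analysis}
\label{sec:convergence}

As in~\cite{GL16}, we write $f^k=f(x^k,z^k)$, $r_g^k=g(x^k)$ and
$r_h^k=h(x^k,z^k)$. In addition, let
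\[
  v^k=\max\{0,g_0(x^k)\}\qquad\text{and}\qquad y^k=2\mu^kv^k
\]
be the constraint violation and the multiplier estimate, and let
$(\hat x^k,\hat z^k)$ be the mean of the iterates $1,\ldots,k$. For an
arbitrary KKT point define $\Gamma\ge0$ by
\[
  \Gamma^2=\|\lambda^*/\rho\|^2+\|h_2(z^0)-h_2(z^*)\|^2
  +\frac32\sum_{i=1}^p(y_i^*/\rho)^{4/3}.
\]
This section is devoted to the following result.

\begin{theorem}\label{thm:1}
  Apply Algorithm~\ref{algo:1} to an instance of
  Problem~\ref{eq:problem} that satisfies~(K).
  \begin{enumerate}
  \item[(a)] It holds that $\lim_{k\to\infty}f^k=f^*$, and for all
    $k\ge2$
    \[
    \|(r_g^k,r_h^k)\|\le13\,\Gamma k^{-1/3}
    \qquad\text{and}\qquad
    |f(\hat x^k,\hat z^k)-f^*|\le3\rho\,\Gamma^2k^{-1/3}.
    \]
  \item[(b)] Assume in addition that (Q) holds or that $0\in Y$. Then
    $\sum_iy_i^{4/3}$ has a unique minimizer $\bar y$ on $Y$, and
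    \begin{align*}
      \lim_{k\to\infty}(6\rho k)^{1/3}\,(f^*-f^k)
        &=\sum_{i=1}^p\bar y_i^{4/3},\\
      \lim_{k\to\infty}(6\rho k)^{1/3}\,v_i^k
        &=\bar y_i^{1/3}\quad\text{for all $i$ with }\bar y_i>0,\\
      \lim_{k\to\infty}(3\rho k/4)^{-1/3}\,\mu^k&=\bar y^{2/3},\\
      \lim_{k\to\infty}y^k&=\bar y .
    \end{align*}
    Moreover, $\|(r_g^k,r_h^k)\|=O(k^{-1/2})$ and
    $f^k+2\ip{\mu^k}{r_g^k}=f^*+o(k^{-1/3})$.
  \end{enumerate}
\end{theorem}

By Lemma~\ref{lem:saddle}, the instances covered by the proof
in~\cite{GL16} are exactly those of part~(b) with $\bar y=0$. If
$\bar y\ne0$, then $\mu^k$ diverges, $f^k$ eventually stays below
$f^*$, and the computable number $2\ip{\mu^k}{r_g^k}$ is asymptotically
equal to the error $f^*-f^k$. Averaging does not improve the order of
the error, because $f(\hat x^k,\hat z^k)$ is at most the mean of
$f^1,\ldots,f^k$. In Section~\ref{sec:examples} we show that the
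residual bound in~(a) is tight and that the assumption in~(b) cannot
be dropped.

The proof consists of seven lemmas. The first four use only~(K). They
bound the growth and the speed of the iterates and compare the last
iterate with an average. The other three show that, under the
assumption of part~(b), the iterates move more slowly and $\mu^k$
follows an explicit sequence.

Dividing $f$ by $\rho$ and then setting the penalty parameter to one
leaves $x^k$ and $z^k$ unchanged. It divides $\mu^k$, $\lambda^k$,
$y^k$ and all multipliers by $\rho$. The theorem is invariant under
this scaling, so \emph{we assume $\rho=1$ in the rest of this section}.
We abbreviate
\[
  a^k=h_1(x^k),\quad b^k=h_2(z^k),\quad b^*=h_2(z^*),\quad
  \tilde\lambda^k=\lambda^k-\Delta b^k=\lambda^{k-1}+a^k+b^{k-1},
\]
and
\[
  \pi^k=(\mu^k,\lambda^k),\qquad
  \tilde\pi^k=(\mu^k,\tilde\lambda^k),\qquad
  \varphi^k=L_0(x^k,z^k,\mu^k,\lambda^k)=f^k+\ip{\pi^k}{\Delta\pi^k}.
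\]
Note that $\Delta\lambda^k=r_h^k=a^k+b^k$ and
$\Delta\mu^k=r_g^k=(v^k)^2$. Hence $\mu^k$ is non-negative and
non-decreasing, and $\ip{y^k}{v^k}=2\ip{\mu^k}{\Delta\mu^k}$. We write
$A\lesssim B$ if $A\le CB$ with a constant $C$ that may depend on the
instance and the run, but not on iteration indices or their
differences.

\begin{lemma}\label{lem:opt}
  For $k\ge1$ the point $x^k$ minimizes both
  $f_1+\ip{y^k}{g_0}+\ip{\tilde\lambda^k}{h_1}$ and
  $f_1+\ip{\mu^k}{g}+\ip{\tilde\lambda^k}{h_1}$, and $z^k$ minimizes
  $f_2+\ip{\lambda^k}{h_2}$. Hence, for all $(x,z)\in X$ and $j,k\ge1$,
  \begin{align}
    \ell(x,z,y^k,\lambda^k)
    &\ge f^k+\ip{y^k}{v^k}+\ip{\lambda^k}{r_h^k}
      +\ip{\Delta b^k}{h_1(x)-a^k},\label{eq:vi}\\
    L_0(x,z,\mu^k,\lambda^k)
    &\ge\varphi^k+\ip{\Delta b^k}{h_1(x)-a^k},\label{eq:vi2}\\
    0&\ge\ip{\lambda^k-\lambda^j}{b^k-b^j}.\label{eq:monz}
  \end{align}
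\end{lemma}
\begin{proof}
  Apply Lemma~\ref{lem:lin} to Lines~3 and~4 of
  Algorithm~\ref{algo:1}. In Line~3, the gradient of the penalty and
  multiplier terms with respect to $g_0$ is
  $2\mu^{k-1}v^k+2(v^k)^3=y^k$, and with respect to $h_1$ it is
  $\tilde\lambda^k$. In Line~4, the gradient with respect to $h_2$ is
  $\lambda^k$. This proves the first and the third claim on
  minimizers. The second follows from the first, since the convexity
  of $t\mapsto\max\{0,t\}^2$ gives
  $\ip{\mu^k}{g(x)-g(x^k)}\ge\ip{y^k}{g_0(x)-g_0(x^k)}$.

  Adding the minimality statements for $x^k$ and $z^k$ yields
  Inequalities~\ref{eq:vi} and~\ref{eq:vi2}, where we use
  $\ip{y^k}{g_0(x^k)}=\ip{y^k}{v^k}$. Testing $z^k$ and $z^j$ against
  each other yields Inequality~\ref{eq:monz}.
\end{proof}

Insert $(x^*,z^*)$ into Inequality~\ref{eq:vi}. Since
$\ell(x^*,z^*,y^k,\lambda^k)\le f^*$ and
$h_1(x^*)-a^k=b^k-b^*-r_h^k$, we get
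\begin{equation}\label{eq:star}
  f^k-f^*+\ip{y^k}{v^k}+\ip{\lambda^k}{r_h^k}
  +\ip{b^k-b^*}{\Delta b^k}-\ip{\Delta b^k}{\Delta\lambda^k}\le0 .
\end{equation}
We turn this into a growth bound for the following quantities.

\begin{definition}\label{def:1}
  Let $U^k=\|\lambda^k-\lambda^*\|^2+\|b^k-b^*\|^2$, and for $k\ge1$ let
  \[
  \beta^k=f^k-f^*+\ip{y^*}{v^k}+\ip{\lambda^*}{r_h^k}.
  \]
\end{definition}

We have $\beta^k\ge0$, because $(y^*,\lambda^*)$ is a multiplier and
$v^k\ge g_0(x^k)$. For later use we record the identity
\begin{equation}\label{eq:phi}
  \varphi^k-f^*=\beta^k+\ip{\mu^k}{\Delta\mu^k}-\ip{y^*}{v^k}
  +\ip{\lambda^k-\lambda^*}{r_h^k}.
\end{equation}

\begin{lemma}\label{lem:growth}
  For all $k,K\ge1$,
  \begin{gather}
    \beta^k+\ip{y^k-y^*}{v^k}+\tfrac12(U^k-U^{k-1})\le0,
    \label{eq:energy}\\
    2\sum_{k=1}^K\beta^k+\tfrac32\|\mu^K\|^2+U^K
    \le U^0+\tfrac32K^{2/3}\sum_i(y_i^*)^{4/3}\le\Gamma^2K^{2/3},
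    \label{eq:growth}
  \end{gather}
  and $\sum_{k=1}^K\ip{y^*}{v^k}\le\Gamma^2K^{2/3}$.
\end{lemma}
\begin{proof}
  Express $f^k-f^*$ in Inequality~\ref{eq:star} through $\beta^k$ and use
  \[
  \ip{\lambda^k-\lambda^*}{\Delta\lambda^k}+\ip{b^k-b^*}{\Delta b^k}
  -\ip{\Delta b^k}{\Delta\lambda^k}
  =\tfrac12(U^k-U^{k-1})+\tfrac12\|\Delta\lambda^k-\Delta b^k\|^2 .
  \]
  This gives Inequality~\ref{eq:energy}. Next,
  $\sum_{k\le K}\ip{y^k}{v^k}\ge\|\mu^K\|^2$ by
  Inequality~\ref{eq:tele}. Since $\sum_{k\le K}(v_i^k)^2=\mu_i^K$, the
  inequalities of Cauchy--Schwarz and Young give
  \[
  \sum_{k=1}^K\ip{y^*}{v^k}\le\sum_iy_i^*\sqrt{K\mu_i^K}
  \le\tfrac14\|\mu^K\|^2+\tfrac34K^{2/3}\sum_i(y_i^*)^{4/3}.
  \]
  Summing Inequality~\ref{eq:energy} now proves
  Inequality~\ref{eq:growth}. The latter bounds the right-hand side of
  the last display by $(\frac16+\frac12)\Gamma^2K^{2/3}$.
\end{proof}

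Since there is in general no fixed point to compare with, we compare
the sequence of iterates with its own shifts.

\begin{definition}\label{def:2}
  For $k,\tau\ge1$ let $w^k=(\mu^k,\lambda^k-b^k)$ and
  $D_\tau(k)=\|w^{k+\tau}-w^k\|$.
\end{definition}

By Inequality~\ref{eq:monz},
\begin{equation}\label{eq:equiv}
  \tfrac12D_\tau(k)^2\le\|\pi^{k+\tau}-\pi^k\|^2+\|b^{k+\tau}-b^k\|^2
  \le D_\tau(k)^2 .
\end{equation}

\begin{lemma}\label{lem:shift}
  The numbers $D_\tau(k)$ are non-increasing in $k$, and for all
  $J,N\ge1$
  \begin{equation}\label{eq:lag}
    \|\Delta w^{J+N}\|\le\frac2{\sqrt N}
    \max_{1\le\tau\le\lceil\sqrt N\rceil}D_\tau(J).
  \end{equation}
  Furthermore, $D_\tau(k)\le4\Gamma\tau^{1/3}$ for $k\ge1$, and
  $\|\Delta w^k\|\le13\,\Gamma k^{-1/3}$ for $k\ge2$.
\end{lemma}
\begin{proof}
  Let $j,k\ge2$. Testing $x^k$ and $x^j$ against each other in the
  second minimality statement of Lemma~\ref{lem:opt} gives
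  \[
  \ip{\mu^k-\mu^j}{\Delta\mu^k-\Delta\mu^j}
  +\ip{\tilde\lambda^k-\tilde\lambda^j}{a^k-a^j}\le0 .
  \]
  Put $s^k=\lambda^k-b^k$. Then
  $\tilde\lambda^k=\lambda^{k-1}+\Delta s^k$ and
  $a^k=\Delta s^k-b^{k-1}$, so the second summand equals
  \[
  \ip{s^k-s^j}{\Delta s^k-\Delta s^j}
  -\ip{\lambda^{k-1}-\lambda^{j-1}}{b^{k-1}-b^{j-1}}.
  \]
  With Inequality~\ref{eq:monz} we obtain
  $\ip{w^k-w^j}{\Delta w^k-\Delta w^j}\le0$. Thus, for $t\ge2$ and
  $l\ge1$,
  \[
  D_l(t)^2+\|\Delta w^{t+l}-\Delta w^t\|^2\le D_l(t-1)^2 .
  \]
  This shows the monotonicity and
  $\sum_{t>J}\|\Delta w^{t+l}-\Delta w^t\|^2\le D_l(J)^2$. Now let
  $\tau=\lceil\sqrt N\rceil$ and consider the identity
  \[
  \tau\,\Delta w^t=(w^{t+\tau}-w^t)
  -\sum_{l=1}^\tau(\Delta w^{t+l}-\Delta w^t).
  \]
  Take the $\ell_2$-norm over $t=J+1,\ldots,J+N$. As
  $\|\Delta w^t\|=D_1(t-1)$ is non-increasing, the triangle inequality
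  gives
  \[
  \tau\sqrt N\,\|\Delta w^{J+N}\|
  \le\sqrt N\,D_\tau(J)+\sum_{l=1}^\tau D_l(J),
  \]
  and Inequality~\ref{eq:lag} follows.

  By Inequality~\ref{eq:growth},
  $\|w^k-(0,\lambda^*-b^*)\|^2\le\|\mu^k\|^2+2U^k\le2\Gamma^2k^{2/3}$.
  Hence
  \[
  D_\tau(k)\le D_\tau(1)\le\sqrt2\,\Gamma\big(1+(1+\tau)^{1/3}\big)
  \le4\Gamma\tau^{1/3}.
  \]
  Finally, use Inequality~\ref{eq:lag} with $J=1$ and $N=k-1\ge k/2$.
  Since $\lceil\sqrt N\rceil\le2\sqrt N$, we get
  $\|\Delta w^k\|\le8\cdot2^{2/3}\,\Gamma k^{-1/3}\le13\,\Gamma k^{-1/3}$.
\end{proof}

So far we know that $\mu^k,\lambda^k,a^k,b^k$ are $O(k^{1/3})$, and that
$r_g^k,r_h^k,\Delta b^k$ are $O(k^{-1/3})$. Together with $\beta^k\ge0$
and Inequality~\ref{eq:vi} this implies
\begin{equation}\label{eq:below}
  \liminf_{k\to\infty}f^k\ge f^*\qquad\text{and}\qquad
  \inf_{k\ge1}\ell(x,z,y^k,\lambda^k)>-\infty
  \quad\text{for every }(x,z)\in X .
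\end{equation}
For an upper bound on the last iterate we compare averages over nested
windows. This idea is taken from the analysis of stochastic gradient
descent by Shamir and Zhang~\cite{SZ13}.

\begin{lemma}\label{lem:chain}
  For $t\ge2$ and $j\ge1$,
  \begin{equation}\label{eq:pair}
    \varphi^t-\varphi^j\le\ip{\tilde\pi^t-\pi^j}{\Delta\pi^j}
    +\ip{b^j-b^t}{\Delta b^t}.
  \end{equation}
  Let $\delta_k(\sigma)=\max_{1\le l\le\sigma}D_l(\lceil k/2\rceil)$.
  If $\tau$ is a power of two with $1\le\tau\le k/2$, then
  \begin{equation}\label{eq:chain}
    \varphi^k-f^*\le
    \frac{U^{k-\tau}+\|\mu^{k-\tau}\|^2-\|\mu^k\|^2}{2\tau}
    +3\sum_{\sigma=2,4,8,\ldots,\tau}\frac{\delta_k(\sigma)^2}{\sigma}.
  \end{equation}
\end{lemma}
\begin{proof}
  Inequality~\ref{eq:vi2} for iteration $t$ and the point $(x^j,z^j)$
  reads
  \[
  \varphi^j+\ip{\pi^t-\pi^j}{\Delta\pi^j}\ge\varphi^t
  +\ip{\Delta b^t}{\Delta\lambda^j-\Delta\lambda^t+b^t-b^j}.
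  \]
  By Inequality~\ref{eq:monz} we have
  $\ip{\Delta b^t}{\Delta\lambda^t}\le0$, and Inequality~\ref{eq:pair}
  follows.

  Let $A_\sigma$ be the mean of $\varphi^t$ over
  $I_\sigma=\{k-\sigma+1,\ldots,k\}$. For $\sigma=2,4,8,\ldots,\tau$ we
  average Inequality~\ref{eq:pair} over $t\in I_{\sigma/2}$ and
  $j\in I_\sigma$. Applying Inequality~\ref{eq:tele} to the first term
  as a sum over $j$, and to the second as a sum over $t$, gives
  \[
  A_{\sigma/2}-A_\sigma\le\frac1{\sigma^2}\Big(
  \sum_{t\in I_{\sigma/2}}\|\tilde\pi^t-\pi^{k-\sigma}\|^2
  +\sum_{j\in I_\sigma}\|b^j-b^{k-\sigma/2}\|^2\Big).
  \]
  All indices lie between $k-\sigma\ge\lceil k/2\rceil$ and $k$. By
  Inequality~\ref{eq:equiv} and Lemma~\ref{lem:shift}, the norms in the
  first sum are at most
  $\|\pi^t-\pi^{k-\sigma}\|+\|\Delta b^t\|\le2\delta_k(\sigma)$, and
  those in the second sum are at most $\delta_k(\sigma)$. Thus
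  $A_{\sigma/2}-A_\sigma\le3\delta_k(\sigma)^2/\sigma$.

  Since $A_1=\varphi^k$, it remains to bound $A_\tau$. For $t\ge2$,
  Inequalities~\ref{eq:star} and~\ref{eq:monz} give
  \[
  \varphi^t-f^*\le-\ip{\mu^t}{\Delta\mu^t}+\ip{b^*-b^t}{\Delta b^t}.
  \]
  Averaging over $I_\tau$ and using Inequality~\ref{eq:tele} bounds
  $A_\tau-f^*$ by the first term on the right-hand side of
  Inequality~\ref{eq:chain}.
\end{proof}

In the next three lemmas we make the assumption of part~(b), that is,
(Q) holds or $0\in Y$.

\begin{lemma}\label{lem:mult}
  The minimizer $\bar y$ exists and is unique. Moreover,
  $\|\lambda^k\|\lesssim1+\|y^k\|$,
  \[
  \sum_{k=1}^K\big(\|y^k\|^2+\|\lambda^k\|^2\big)\lesssim K,
  \qquad\text{and}\qquad
  \sum_{k=1}^K|\varphi^k-f^*|\lesssim K^{2/3}.
  \]
\end{lemma}
\begin{proof}
  If $0\in Y$, then $\bar y=0$, and Inequality~\ref{eq:growth} for a
  multiplier with $y^*=0$ shows that $\lambda^k$ is bounded.

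  Assume~(Q), and let $E$ be the linear span of $h(X)$. There is a
  finite set $Z\subseteq X$ such that $h(Z)$ contains an orthogonal
  basis of $E$ together with its negative. Hence, for each $c$ there is
  a constant $C$ such that
  \[
  \lambda\in E\ \text{ and }\ \ell(\cdot,\cdot,y,\lambda)\ge-c\text{ on }Z
  \qquad\text{imply}\qquad\|\lambda\|\le C(1+\|y\|).
  \]
  This applies to $(y^k,\lambda^k)$ by~(\ref{eq:below}), because
  $\lambda^k=\sum_{j\le k}r_h^j\in E$. It also applies to every
  multiplier after projecting $\lambda$ onto $E$, which does not change
  $\ell$ on $X$. Limits of multipliers are multipliers, so $Y$ is
  closed. The strictly convex and coercive function $\sum_iy_i^{4/3}$
  therefore has a unique minimizer on $Y$.

  In both cases, Lemma~\ref{lem:growth} gives
  \[
  \sum_{k\le K}(y_i^k)^2=4\sum_{k\le K}(\mu_i^k)^2\Delta\mu_i^k
  \le4(\mu_i^K)^3\lesssim K,
  \]
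  which proves the bound on the first sum. For the second sum use
  Equation~\ref{eq:phi}. The absolute values of its first three terms
  sum to $O(K^{2/3})$ by Lemma~\ref{lem:growth}, where
  $\sum_{k\le K}\ip{\mu^k}{\Delta\mu^k}\le\|\mu^K\|^2$. Since
  $\sum_{k\le K}\|r_h^k\|^2\lesssim K^{1/3}$, the last term contributes
  $O(K^{1/2}K^{1/6})$ by the Cauchy--Schwarz inequality.
\end{proof}

We have no comparable bound on $b^k$, because the solution set may be
unbounded. The following lemma is the key step. It uses
Inequality~\ref{eq:pair} to bound the movement of $b^k$ by the movement
of the dual variables.

\begin{lemma}\label{lem:slow}
  It holds that $\|\Delta w^k\|\lesssim k^{-1/2}$ for $k\ge2$, and
  $D_\tau(k)\lesssim(\tau^2/k)^{1/3}$ for all $k,\tau\ge1$.
\end{lemma}
\begin{proof}
  Fix $1\le\tau\le K$ and put $B=K+\tau^{4/3}K^{1/3}$. We first claim that
  \begin{equation}\label{eq:dualmove}
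    \sum_{j=1}^{3K}\|\pi^{j+\sigma}-\pi^j\|^2\lesssim B
    \qquad\text{for }\sigma\in\{\tau,\tau+1\}.
  \end{equation}
  The $\lambda$-components contribute $O(K)$ by Lemma~\ref{lem:mult}.
  For the $\mu$-components, Lemma~\ref{lem:shift} gives
  $\|\mu^{j+\sigma}-\mu^j\|^2\lesssim\tau^{1/3}\|\mu^{j+\sigma}-\mu^j\|_1$.
  As $\mu^j$ is non-decreasing, these $\ell_1$-norms sum to at most
  $\sigma\|\mu^{5K}\|_1\lesssim\tau K^{1/3}$. This proves the claim.

  Let $S_P=\sum_{j=P+1}^{P+\tau}|\varphi^j-f^*|$. By
  Lemma~\ref{lem:mult} we have $\sum_{P=1}^{3K}S_P\lesssim\tau K^{2/3}$.
  So we can choose $1\le P\le K$ and $2K<Q\le3K$ with
  $S_P+S_Q\lesssim\tau K^{-1/3}$. Sum Inequality~\ref{eq:pair} over all
  pairs with $P<j\le Q$ and $j<t\le j+\tau$. The left-hand side becomes
  \[
  \sum_{l=1}^\tau\Big(\sum_{j=Q+1}^{Q+l}(\varphi^j-f^*)
  -\sum_{j=P+1}^{P+l}(\varphi^j-f^*)\Big)\ge-\tau(S_P+S_Q).
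  \]
  On the right-hand side we use Inequality~\ref{eq:tele} twice. For
  fixed $j$, the second terms sum to at most
  $-\frac12\|b^{j+\tau}-b^j\|^2$. For fixed $t$, the index $j$ runs
  through an interval that starts at $q(t)+1$, where
  $q(t)=\max\{P,t-\tau-1\}$. So the first terms sum to at most
  $\frac12\|\tilde\pi^t-\pi^{q(t)}\|^2$. Therefore
  \[
  \sum_{j=P+1}^Q\|b^{j+\tau}-b^j\|^2\le2\tau(S_P+S_Q)
  +2\sum_{t=P+2}^{Q+\tau}
  \big(\|\Delta b^t\|^2+\|\pi^t-\pi^{q(t)}\|^2\big).
  \]
  The first term on the right is $O(\tau^2K^{-1/3})$. The terms
  $\|\Delta b^t\|^2$ are bounded and sum to $O(K)$. The $\tau$ terms
  $\|\pi^t-\pi^{q(t)}\|^2$ with $t\le P+\tau+1$ sum to $O(\tau^{5/3})$
  by Lemma~\ref{lem:shift}, and the remaining ones sum to $O(B)$ by
  Inequality~\ref{eq:dualmove}. Since $\tau\le K$, the total is $O(B)$.

  Combining this with Inequalities~\ref{eq:equiv}
  and~\ref{eq:dualmove} and the monotonicity of $D_\tau$ gives
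  \[
  K\,D_\tau(3K)^2\le\sum_{j=P+1}^QD_\tau(j)^2\lesssim B .
  \]
  For $k\ge3\tau$ we take $K=\lfloor k/3\rfloor$ and obtain
  \begin{equation}\label{eq:almost}
    D_\tau(k)\lesssim1+(\tau^2/k)^{1/3}.
  \end{equation}
  For $k<3\tau$ the same bound follows from
  $D_\tau(k)\le4\Gamma\tau^{1/3}$. Inequality~\ref{eq:lag} with
  $J=\lfloor k/2\rfloor$ and $N=\lceil k/2\rceil$ now yields
  $\|\Delta w^k\|\lesssim k^{-1/2}$. If $\tau^2\ge k$, then the second
  claim is Inequality~\ref{eq:almost}. Otherwise
  $D_\tau(k)\le\tau\|\Delta w^{k+1}\|\lesssim(\tau^2/k)^{1/2}
  \le(\tau^2/k)^{1/3}$.
\end{proof}

For the rest of the analysis of part~(b) we choose the multiplier in
Definition~\ref{def:1} such that $y^*=\bar y$. We put
$u=\bar y^{1/3}$ and $M=\sum_i\bar y_i^{4/3}$. The first-order
optimality condition for $\bar y$ is
\begin{equation}\label{eq:first}
  \ip{u}{y}\ge\ip{u}{\bar y}=M\qquad\text{for all }y\in Y .
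\end{equation}

\begin{lemma}\label{lem:track}
  It holds that $U^k=o(k^{2/3})$ and
  $\mu^k=(3k/4)^{1/3}u^2+o(k^{1/3})$.
\end{lemma}
\begin{proof}
  Let $\alpha_0=0$, let $\alpha_k$ be the unique positive solution of
  $\alpha_k=\alpha_{k-1}+1/(4\alpha_k^2)$, and put
  $\nu_k=1/(2\alpha_k)$. Then $\alpha_k\to\infty$,
  $\alpha_{k-1}/\alpha_k\to1$, and
  \[
  \alpha_k^3-\alpha_{k-1}^3
  =\frac{\alpha_k^2+\alpha_k\alpha_{k-1}+\alpha_{k-1}^2}{4\alpha_k^2}
  \to\frac34 .
  \]
  Hence $\alpha_k\sim(3k/4)^{1/3}$ and $\nu_k\sim(6k)^{-1/3}$. We
  compare $(\mu^k,v^k)$ with $(\alpha_ku^2,\nu_ku)$. The latter pair
  obeys the same update rule, $\Delta(\alpha_ku^2)=(\nu_ku)^2$, and its
  multiplier estimate is $2\alpha_k\nu_ku^3=\bar y$. For real numbers
  we have
  \[
  (2\mu v-2\mu'v')(v-v')=(\mu-\mu')(v^2-v'^2)+(\mu+\mu')(v-v')^2 .
  \]
  With $e^k=\mu^k-\alpha_ku^2$ this gives
  \[
  \ip{y^k-\bar y}{v^k-\nu_ku}\ge\ip{e^k}{\Delta e^k}
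  \ge\tfrac12\big(\|e^k\|^2-\|e^{k-1}\|^2\big).
  \]
  Insert this into Inequality~\ref{eq:energy} and sum. Since $e^0=0$
  and $\beta^k\ge0$, we obtain
  \begin{equation}\label{eq:track}
    U^K+\|e^K\|^2\le U^0+2\sum_{k=1}^K\nu_k\big(M-\ip{u}{y^k}\big).
  \end{equation}

  Next we show that every cluster point $y$ of $(y^k)$ lies in $Y$. By
  Lemma~\ref{lem:mult}, there is a subsequence along which
  $(y^k,\lambda^k)$ converges to some $(y,\lambda)$. Fix $(x,z)\in X$.
  Along the subsequence, $\ip{\lambda^k}{r_h^k}\to0$. By
  Lemma~\ref{lem:slow},
  $\ip{\Delta b^k}{h_1(x)-a^k}=O(k^{-1/2}k^{1/3})$ also tends to zero.
  Thus Inequality~\ref{eq:vi} and~(\ref{eq:below}) give
  $\ell(x,z,y,\lambda)\ge f^*$. Since $y\ge0$, we have $y\in Y$.

  Fix $\varepsilon,R>0$. By compactness and Inequality~\ref{eq:first},
  all sufficiently large $k$ with $\|y^k\|\le R$ satisfy
  $M-\ip{u}{y^k}\le\varepsilon$. As $\ip{u}{y^k}\ge0$ always holds, all
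  sufficiently large $k$ satisfy
  \[
  M-\ip{u}{y^k}\le\varepsilon+M\|y^k\|^2/R^2 .
  \]
  Splitting the range of $k$ into dyadic intervals,
  Lemma~\ref{lem:mult} gives
  $\sum_{k\le K}\nu_k\|y^k\|^2\lesssim K^{2/3}$. So
  Inequality~\ref{eq:track} shows that
  $\limsup_KK^{-2/3}(U^K+\|e^K\|^2)\le C(\varepsilon+R^{-2})$, where
  $C$ does not depend on $\varepsilon$ and $R$. Let $\varepsilon\to0$
  and $R\to\infty$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
  \emph{Part (a).} The residual bound follows from
  Lemma~\ref{lem:shift} and Inequality~\ref{eq:equiv}. For the mean,
  convexity and the multiplier property give
  \[
  -\sum_{j=1}^k\ip{y^*}{v^j}-\ip{\lambda^*}{\lambda^k}
  \le k\big(f(\hat x^k,\hat z^k)-f^*\big)
  \le\sum_{j=1}^k\beta^j-\ip{\lambda^*}{\lambda^k}.
  \]
  Since $\|\lambda^*\|\le\Gamma$ and $\|\lambda^k\|\le2\Gamma k^{1/3}$,
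  the claimed bound follows from Lemma~\ref{lem:growth}.

  For the last iterate, apply Inequality~\ref{eq:chain} with
  $k/4<\tau\le k/2$. Its first term is at most $O(k^{-1/3})$.
  Lemma~\ref{lem:shift} gives
  $\delta_k(\sigma)^2/\sigma\lesssim\min\{\sigma k^{-2/3},\sigma^{-1/3}\}$,
  and these bounds sum to $O(k^{-1/6})$ over all powers of two. Hence
  \[
  f^k+\ip{\lambda^k}{r_h^k}\le\varphi^k\le f^*+O(k^{-1/6}).
  \]
  In view of~(\ref{eq:below}) it remains to show that
  $\liminf_k\ip{\lambda^k}{r_h^k}\ge0$. Suppose that
  $\ip{\lambda^k}{r_h^k}\le-c<0$ along a subsequence. Then
  $\|\lambda^k\|\gtrsim k^{1/3}$ along it, and we may assume that
  $\lambda^k/\|\lambda^k\|$ converges to a vector $d$. Since
  $\|v^k\|\lesssim k^{-1/6}$, we have
  $\|y^k\|\lesssim k^{1/6}=o(\|\lambda^k\|)$. Dividing
  $\ell(x,z,y^k,\lambda^k)$ by $\|\lambda^k\|$ and
  using~(\ref{eq:below}) shows that $\ip{d}{h(x,z)}\ge0$ on $X$. In
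  particular $\ip{d}{r_h^k}\ge0$, and thus along the subsequence
  \[
  \ip{\lambda^k}{r_h^k}\ge
  -\Big\|\frac{\lambda^k}{\|\lambda^k\|}-d\Big\|\,
  \|\lambda^k\|\,\|r_h^k\| .
  \]
  The right-hand side tends to zero, because
  $\|\lambda^k\|\,\|r_h^k\|$ is bounded. This is a contradiction.

  \emph{Part (b).} The existence and uniqueness of $\bar y$, the
  residual bound, and the limit for $\mu^k$ are contained in
  Lemmas~\ref{lem:mult}, \ref{lem:slow} and~\ref{lem:track}.

  Fix $0<\varepsilon\le1/2$ and apply Inequality~\ref{eq:chain}, for
  large $k$, with $\varepsilon k/2<\tau\le\varepsilon k$. By
  Lemma~\ref{lem:slow} we have
  $\delta_k(\sigma)^2/\sigma\lesssim\sigma^{1/3}k^{-2/3}$. So the sum
  over $\sigma$ is at most $C\varepsilon^{1/3}k^{-1/3}$, with $C$
  independent of $\varepsilon$. Lemma~\ref{lem:track}, the identity
  $\|u^2\|^2=M$, and the concavity of $t^{2/3}$ give
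  \begin{align*}
    U^{k-\tau}+\|\mu^{k-\tau}\|^2-\|\mu^k\|^2
    &=-M(3/4)^{2/3}\big(k^{2/3}-(k-\tau)^{2/3}\big)+o(k^{2/3})\\
    &\le-M\tau(6k)^{-1/3}+o(k^{2/3}).
  \end{align*}
  Letting first $k\to\infty$ and then $\varepsilon\to0$, we conclude that
  \begin{equation}\label{eq:upper}
    \varphi^k-f^*\le-\tfrac12M(6k)^{-1/3}+o(k^{-1/3}).
  \end{equation}

  We compare this with Equation~\ref{eq:phi}. By Lemma~\ref{lem:slow}
  we have $\|v^k\|\lesssim k^{-1/4}$, and hence
  $\|y^k\|\lesssim k^{1/12}$. With Lemma~\ref{lem:mult} it follows that
  \[
  \ip{\lambda^k-\lambda^*}{r_h^k}=O(k^{1/12}k^{-1/2})=o(k^{-1/3}).
  \]
  Let $T_k=\{i\,|\,\mu_i^k>0\}$. For large $k$ this set contains every
  $i$ with $\bar y_i>0$, and all indices outside of it have
  $v_i^k=y_i^k=\bar y_i=0$. Substituting $v_i^k=y_i^k/(2\mu_i^k)$ and
  completing the square gives
  \[
  \ip{\mu^k}{\Delta\mu^k}-\ip{\bar y}{v^k}
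  =\sum_{i\in T_k}\frac{(y_i^k-\bar y_i)^2}{4\mu_i^k}
  -\sum_{i:\,\bar y_i>0}\frac{\bar y_i^2}{4\mu_i^k}.
  \]
  By Lemma~\ref{lem:track}, the last sum equals
  $\frac12M(6k)^{-1/3}+o(k^{-1/3})$. It cancels the leading term of
  Inequality~\ref{eq:upper}, and we are left with
  \begin{equation}\label{eq:final}
    0\le\beta^k+\sum_{i\in T_k}\frac{(y_i^k-\bar y_i)^2}{4\mu_i^k}
    \le o(k^{-1/3}).
  \end{equation}
  All summands are non-negative and $\mu_i^k\lesssim k^{1/3}$, so
  $y^k\to\bar y$. For $\bar y_i>0$ it follows that
  $v_i^k=y_i^k/(2\mu_i^k)\sim(6k)^{-1/3}u_i$. Therefore
  \[
  f^*-f^k=\ip{\bar y}{v^k}+\ip{\lambda^*}{r_h^k}-\beta^k
  =M(6k)^{-1/3}+o(k^{-1/3}).
  \]
  Finally, $2\ip{\mu^k}{r_g^k}=\sum_{i\in T_k}(y_i^k)^2/(2\mu_i^k)$.
  The indices with $\bar y_i>0$ contribute $M(6k)^{-1/3}+o(k^{-1/3})$,
  and the others contribute $o(k^{-1/3})$ by
  Inequality~\ref{eq:final}. This proves the last claim.
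\end{proof}

\section{Convex optimization problems with many constraints}
\label{sec:general}

We return to the application that motivated the algorithm. Consider
\begin{equation}\label{eq:many}
  \begin{array}{cl}
    \min_x & F(x)\\
    \sthat & G_j(x)\le0,\quad H_j(x)=0,\qquad j=1,\ldots,m,
  \end{array}
\end{equation}
where $F$ and the components of $G_j$ are real-valued convex functions
on $\setR^n$, and $H_j$ is affine. The $j$-th batch of constraints is
stored on the $j$-th compute node. The distributed method
of~\cite{GL16} is Algorithm~\ref{algo:1} applied to
\begin{equation}\label{eq:consensus}
  \begin{array}{cl}
    \min_{x_1,\ldots,x_m,z} & \sum_{j=1}^mF(x_j)\\
    \sthat & G_j(x_j)\le0,\quad H_j(x_j)=0,\quad x_j-z=0,
    \qquad j=1,\ldots,m .
  \end{array}
\end{equation}
All subproblems are strongly convex and thus solvable, and (Q) holds.
So the exact rate requires nothing but a KKT point.

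\begin{corollary}\label{cor:dist}
  Let Problem~\ref{eq:many} have a KKT point and the optimal value
  $F^*$. Let $\bar y$ be its inequality multiplier of least
  $\ell_{4/3}$-norm. Then $\|x_j^k-z^k\|=O(k^{-1/2})$ for all $j$,
  $y^k/m\to\bar y$, and
  \[
  F^*-\frac1m\sum_{j=1}^mF(x_j^k)
  =\Big(\frac m{6\rho k}\Big)^{1/3}\Big(\sum_i\bar y_i^{4/3}+o(1)\Big).
  \]
  A constraint with $\bar y_i>0$ is violated on its node by
  $(1+o(1))\,(m\bar y_i/(6\rho k))^{1/3}$. If the solution set is
  bounded, then the same formulas hold for the objective value and the
  violations at $z^k$.
\end{corollary}
\begin{proof}
  We show that the set $Y$ of Problem~\ref{eq:consensus} is $m$ times
  that of Problem~\ref{eq:many}. One inclusion follows by restricting
  the Lagrangian to $x_1=\ldots=x_m=z$. For the other, let $(y,\eta)$
  be a multiplier and $x^*$ a solution of Problem~\ref{eq:many}. Put
  $\Phi_j=F+m\ip{y_j}{G_j}+m\ip{\eta_j}{H_j}$, where $y_j$ and $\eta_j$
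  are the blocks that belong to the $j$-th batch. Then $x^*$ minimizes
  the sum of the real-valued convex functions $\Phi_j$, with value
  $mF^*$. Hence there are subgradients
  $-\lambda_j\in\partial\Phi_j(x^*)$ with $\sum_j\lambda_j=0$. They
  satisfy $\sum_j(\Phi_j(x_j)+\ip{\lambda_j}{x_j-z})\ge mF^*$ for all
  $x_j$ and $z$, as required. Theorem~\ref{thm:1} now gives all claims
  but the last.

  Consider the maximum of $f-f^*$, $\|h\|$, and the components of $g_0$
  for Problem~\ref{eq:consensus}. This is a real-valued convex function
  whose sublevel set at zero is the solution set. If that set is
  bounded, then so are all sublevel sets~\cite[Corollary~8.7.1]{Roc70}.
  By Theorem~\ref{thm:1}(a) the iterates are then bounded. On bounded
  sets $F$ and $G_j$ are Lipschitz continuous, so replacing $x_j^k$ by
  $z^k$ changes their values by $O(k^{-1/2})$.
\end{proof}

If $\bar y\ne0$, then the number of iterations after which the objective
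error stays below $\varepsilon$ is
\[
  (1+o(1))\,\frac{m\,\|\bar y\|_{4/3}^4}{6\rho\,\varepsilon^3}
  \qquad\text{as }\varepsilon\to0 .
\]
The leading term is proportional to the number of nodes, and it does
not depend on how the constraints are assigned to them. If moreover the
solution set is bounded, then by Lipschitz continuity the distance from
$z^k$ to this set is at least of order $k^{-1/3}$. This holds even for
strongly convex $F$, and it is consistent with the slow progress at
high accuracy that is reported in~\cite{GL16}.

\section{Examples}
\label{sec:examples}

Two examples show the limits of Theorem~\ref{thm:1}. In both we take
$\rho=1$ and write $x=(\xi,t)\in\setR^2$ and $g_0(x)=\xi$.

\subsection{Tightness of the residual bound}

The residuals in part~(b) are $O(k^{-1/2})$ on each fixed instance.
Nevertheless, the exponent $1/3$ in part~(a) is optimal among bounds
that depend only on $\Gamma$ and $k$.

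\begin{proposition}
  There is a constant $c>0$ such that, for arbitrarily large $k$, some
  instance with three variables satisfies Slater's condition,
  $\Gamma\le2$, and $\|r_h^k\|\ge ck^{-1/3}$.
\end{proposition}
\begin{proof}
  Let $J$ be a positive multiple of $12^3$, $\theta=1/J$ and
  $\kappa=J^{-2/3}/2$. We identify the range $\setR^2$ of $h$ with
  $\mathbb C$. For $z\in\setR$ let
  \[
  f_1(x)=-2\xi+\max\{0,\,\xi-\kappa t-3J^{-1/3}\},\quad f_2=0,\quad
  h_1(x)=te^{\mathrm i\theta},\quad h_2(z)=-z .
  \]
  The subproblems are coercive and Slater's condition holds. The origin
  is optimal with the multiplier $y^*=2$, $\lambda^*=0$. Hence
  $\Gamma^2=\frac32\cdot2^{4/3}<4$.

  By Lemma~\ref{lem:opt} we have $\re\lambda^k=0$, $y^k=2-\sigma_k$ and
  $\re(e^{-\mathrm i\theta}\tilde\lambda^k)=\kappa\sigma_k$ for some
  $\sigma_k\in[0,1]$. Here $\sigma_k=1$ if
  $\xi^k-\kappa t^k>3J^{-1/3}$, and $\sigma_k=0$ if the reverse strict
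  inequality holds. Put $s^k=\lambda^k+z^k$ and
  $\omega=e^{\mathrm i\theta}\cos\theta$. From
  $\tilde\lambda^k=t^ke^{\mathrm i\theta}-\overline{s^{k-1}}$ and
  $s^k=\lambda^{k-1}+t^ke^{\mathrm i\theta}$ we get
  \[
  t^k=\kappa\sigma_k+\re(e^{\mathrm i\theta}s^{k-1}),\qquad
  s^k=\omega s^{k-1}+\kappa\sigma_ke^{\mathrm i\theta}.
  \]
  Since $r_h^k$ is purely imaginary, $\|r_h^k\|=|t^k|\sin\theta$.

  The difference $(\mu^k)^3-(\mu^{k-1})^3$ lies between $(y^k)^2/4$ and
  $3(y^k)^2/4$. As $1\le y^k\le2$, we have $k/4\le(\mu^k)^3\le3k$, and
  thus $\xi^k=y^k/(2\mu^k)$ lies strictly between $k^{-1/3}/3$ and
  $2k^{-1/3}$. If $|s^{k-1}|\le\kappa J$, then
  $\kappa|t^k|\le2\kappa^2J=J^{-1/3}/2$. This forces $\sigma_k=1$ for
  $k\le J/12^3$ and $\sigma_k=0$ for $k>J$. By induction,
  $|s^k|\le\kappa\min\{k,J\}$, so these conclusions hold for all $k$.

  For $0\le l\le J^2$ we have $|\omega|^l\ge(1-\theta^2/2)^l\ge1/2$,
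  and for $l\le J$ the argument of $\omega^l$ lies in $[0,1]$. Hence
  \[
  |s^J|=\kappa\Big|\sum_{k=1}^J\sigma_k\omega^{J-k}\Big|
  \ge\frac{\cos1}{2\cdot12^3}\,\kappa J .
  \]
  For $J<k\le J^2$ the number $t^k$ is the real part of
  $e^{\mathrm i\theta}\omega^{k-1-J}s^J$. This complex number has
  modulus at least $|s^J|/2$, and its argument advances by $\theta$ in
  each step. So for some $k$ between $J^2/2$ and $J^2$ the argument is
  within $\theta$ of a multiple of $\pi$, and $|t^k|\ge|s^J|/4$. For
  this $k$ we obtain $\|r_h^k\|\ge c'J^{-2/3}\ge ck^{-1/3}$, with
  absolute constants $c',c>0$.
\end{proof}

\subsection{The role of condition (Q)}

Let $f_1(x)=-\xi$ if $t\ge\xi^2$, and $f_1(x)=\infty$ otherwise. Let
$h_1(x)=t$, $f_2=0$ and $h_2=0$. The only feasible $x\in\dom f_1$ is
the origin. The function $(y-1)\xi+\lambda t$ is non-negative on
$\dom f_1$ exactly if $y=1$ and $\lambda\ge0$. So (K) holds and
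$Y=\{1\}$, but (Q) fails because $h(X)=[0,\infty)$.

If $\mu^{k-1}=\lambda^{k-1}\ge0$, then the $x$-update gives
$t^k=(\xi^k)^2$, where $\xi^k>0$ solves
$4\mu^{k-1}\xi^k+4(\xi^k)^3=1$. By induction, $\mu^k=\lambda^k$ and
$y^k=1/2$ for all $k\ge1$. Thus $y^k$ does not approach $Y$. Moreover,
$\Delta\mu^k=1/(4\mu^k)^2$ gives $(\mu^k)^3\sim3k/16$, as in the proof
of Lemma~\ref{lem:track}. Hence $f^*-f^k=\xi^k\sim(12k)^{-1/3}$,
whereas the formula in part~(b) would give $(6k)^{-1/3}$.

\section{Conclusions}
\label{sec:conclusion}

We have shown that the ADMM extension of Giesen and Laue converges in
objective value and residuals whenever the original problem has a KKT
point, although the saddle point used in its first analysis typically
does not exist. For real-valued objective functions, and under Slater's
condition, we have determined the leading term of the error of the last
iterate. It depends on the instance only through the multiplier of
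least $\ell_{4/3}$-norm, and both this multiplier and the error can be
estimated from the iterates. In particular, this answers the question
of the convergence rate that was left open in~\cite{GL16} for every
distributed problem that has a KKT point and whose inequality
constraints affect the optimal value.

Two cases are not settled by our analysis. For a constraint with
$\bar y_i=0$ we bound the violation at the last iterate only by
$O(k^{-1/4})$. We also make no claim about problems that satisfy strong
duality but have no KKT point.

\end{document}
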